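# Mode-seeking clustering on compact manifolds: Calibration and robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct mode-seeking methods fit a vector field to the log-density gradient under the Fisher divergence and cluster the data by following that field. We ask how much mass can be misclustered when the divergence is $t$, and how much must be misclustered when a fraction $\varepsilon$ of the data is contaminated. We consider a smooth positive Morse–Smale density on a compact $D$-dimensional manifold, such as a Stiefel or Grassmann manifold. Competing log-densities and fields are bounded in Hölder norms of order $\beta>2$ and $\beta-1$. For both questions we prove upper and lower power laws, with exponents computed from the Hessian spectra at the critical points on the cluster boundaries. The exponents agree when $D=2$, and in every dimension when no trajectory joins two strongly contracting boundary critical points. The clustering error is always polynomially smaller than the worst-case error of the modes. It has the dimension-free orders $t^{(\beta-1)/(2\beta-1)+o(1)}$ and, in large samples, $\varepsilon^{(\beta-1)/(\beta+1)+o(1)}$ if and only if explicit trace inequalities hold.

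## 1 Introduction

Mode-seeking clustering sends each point uphill and groups the points that reach the same mode. Since this needs only the gradient of the log-density, Sasaki et al. (2014) and Ashizawa et al. (2017) estimate the gradient directly by minimizing an empirical Fisher divergence. Sasaki, Hirayama and Kanamori (2022) developed this approach on matrix manifolds. They gave conditions under which their iterations converge to a zero of the fitted field, and they bounded the breakdown point of the fitted mode.

That analysis leaves two questions about the clusters.

The first is *calibration*. The Fisher divergence is an average over the manifold, whereas the label of a point is decided along one trajectory. A field can be accurate on average and wrong in a small region through which many trajectories pass. What does a small divergence guarantee?

The second is *robustness*. As those authors note, the breakdown point is informative only when distances are unbounded. On a compact manifold, what is the smallest clustering error achievable under contamination?

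We show that one mechanism governs both questions. Near a saddle, the flow loses mass along the ascending directions and compresses the remaining mass along the other directions. An error placed where the mass has been compressed is cheap and affects many points. Balancing loss against compression gives the following results for Morse–Smale densities, under Hölder bounds on the competitors.

- Both errors lie between two explicit power laws. The upper bound is polynomially better than what stability in the supremum norm provides.
- The two exponents agree when $D=2$. They also agree in any dimension if no trajectory joins two *focusing* critical points, as defined in Section 3.
- In every dimension, a trace inequality is necessary and sufficient for the dimension-free exponent.

When two focusing points are joined by a trajectory, the bounds may differ, and we do not determine the exact exponent in general. All statements concern exponents. Constants depend on the density and the dimension.

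**Notations:** We write $\mathrm{dist}$, $\mathrm{vol}$ and $\mathrm{grad}$ for the Riemannian distance, volume and gradient on $\mathbb M$, and $B(x,r)$ for a ball. The Hölder norm is $\|\cdot\|_{C^\beta}$, and TV is the total variation distance. The relation $X\lesssim Y$ means $X\le CY$, where $C$ does not depend on the quantities tending to zero or on the length of an orbit.

## 2 Problem setup and related work

**Problem setup:** Let $P$ have density $p$ on $\mathbb M$. Put $f=\log p$ and $g^*=\mathrm{grad} f$, and let $\varphi_s$ be the flow of $g^*$. For a critical point $c$, the manifolds $W^s(c)$ and $W^u(c)$ consist of the points that tend to $c$ as $s\to+\infty$ and $s\to-\infty$, respectively. The modes $m_i$ have basins $B_i=W^s(m_i)$. The *cluster boundary* is the compact invariant set
$$\Gamma=\bigcup_{i\ne j}\overline{B_i}\cap\overline{B_j}.$$

Errors are counted on $\mathbb M_b=\{f>b\}$. Taking $b<\min f$ counts the whole manifold, and a larger $b$ ignores low-density regions. Let $\mathcal C$ be the set of critical points in $\Gamma\cap\mathbb M_b$. We assume throughout:

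- **(A1)** $\mathbb M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $D\ge2$. The density $p$ is positive and $C^\infty$. The function $f$ is Morse–Smale: its critical points are nondegenerate, and stable and unstable manifolds meet transversally.
- **(A2)** The level $b$ is not a critical value, and $\mathcal C\neq\emptyset$.
- **(A3)** $\beta>2$, $\alpha:=\beta-1$, and $L>\|f\|_{C^\beta}+\|g^*\|_{C^\alpha}$.

The Morse–Smale property is generic (Banyaga and Hurtubise, 2004, Theorem 6.6).

A vector field $g$ defines a partition $\mathcal P_g$, in which two points share a cell if their trajectories have the same limit. Points without a limit form one further cell. The loss $\mathrm{Err}(\mathcal P,\mathcal P')$ is the least $P$-mass that must be relabelled to make two partitions agree on $\mathbb M_b$. It satisfies the triangle inequality. The Fisher divergence is
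$$J(g)=\int_{\mathbb M}|g-g^*|^2\,dP .$$

**Related work:** Chacón (2015) formulated modal clustering as the estimation of $\mathcal P_{g^*}$ under this type of loss. Casa et al. (2020) obtained its asymptotics in dimension one, and Azizyan et al. (2015) bounded the risk on cluster cores. Sasaki et al. (2018) proved rates for the modes of a direct estimator. Whether gradient accuracy predicts basin recovery was recently examined experimentally (DGGC, 2026).

The closest result is that of Chen et al. (2017). Under a condition on the boundary, they bound its displacement and the clustering error by the supremum norm of the gradient error. In our setting, interpolation turns a bound of this kind into $J(g)^{\alpha/(2\alpha+D)}$, an exponent that vanishes as $D$ grows.

Robust risk is known to be controlled by a modulus of continuity in total variation (Donoho and Liu, 1988; Chen et al., 2018). Liu and Gao (2019) found the contamination rates for the value of a density at a point. Our task is to compute this modulus, and its Fisher analogue, for basins of attraction.

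## 3 Exponents from the Hessian spectra

For $c\in\mathcal C$, let $U(c)>0$ be the sum of the positive eigenvalues of $\mathrm{Hess} f(c)$. Write the negative eigenvalues as $-\lambda_j(c)$, and put $S(c)=\sum_j\lambda_j(c)$. Write $c\prec c'$ if a nonconstant trajectory runs from $c$ to $c'$.

The two problems differ only in a cost exponent $a$:
$$a=2\beta-2\quad\text{(Fisher divergence)},\qquad a=\beta\quad\text{(contamination)}.$$
For a chain $c_1\prec\dots\prec c_l$ in $\mathcal C$ and $\tau\in[0,\infty)^l$, define
$$d(\tau)=\min\Big\{D,\;1+\sum_{i}\sum_j\min\{1,\tau_i\lambda_j(c_i)\}\Big\},\qquad 
\kappa(c_1,\dots,c_l)=\min_{\tau}\frac{\alpha+\sum_i\tau_iU(c_i)}{a+d(\tau)}. \tag{1}$$
Let $\kappa^-$ be the minimum over all chains, and let $\kappa^+$ be the minimum over single points:
$$\kappa^+=\min_{c\in\mathcal C}\ \min_{\tau\ge0}\ \frac{\alpha+\tau U(c)}{a+1+\sum_j\min\{1,\tau\lambda_j(c)\}}. \tag{2}$$
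The inner minimum in (2) is attained at $\tau=0$ or at some $\tau=1/\lambda_j(c)$.

The formula has the following interpretation. A bump of width $h$ can move trajectories by $h^\alpha$. The trajectories that spend time $\tau\log(1/h)$ near $c$ carry mass $h^{\tau U(c)}$. They are compressed to width $h^{\tau\lambda_j}$ in the $j$-th direction, and compression below $h$ saves nothing. Bumps along the boundary that cover these trajectories therefore cost $h^{a+d(\tau)}$ and mislabel mass $h^{\alpha+\tau U(c)}$. A similar balance defines the Lyapunov dimension of Kaplan and Yorke (1979).

Call $c\in\mathcal C$ *focusing* if $\kappa^+S(c)>U(c)$. With $U/0=\infty$, put
$$\theta=\frac{\alpha}{a+1},\qquad \varrho=\min_{c\in\mathcal C}\frac{U(c)}{S(c)} .$$

**Proposition 1.**

1. *We have $\alpha/(a+D)<\kappa^-\le\kappa^+\le\theta$.*
2. *If no trajectory joins two focusing points, then $\kappa^-=\kappa^+$. This holds whenever each point of $\mathcal C$ is a local minimum or has exactly one positive eigenvalue. In particular, it holds if $D=2$, and in every dimension if $b$ is close enough to $\max_\Gamma f$.*
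3. *We have*
$$\kappa^-\ge\min\Big\{\theta,\frac{\alpha+(D-1)\varrho}{a+D}\Big\}.$$
*Both $\kappa^-$ and $\kappa^+$ equal the right-hand side if $\varrho$ is attained at a point with $D-1$ equal negative eigenvalues.*
4. *If $\varrho\ge\theta$, then $\kappa^-=\kappa^+=\theta$. If $\varrho<\theta$, then $\kappa^+<\theta$.*

Section A contains the proof.

## 4 Calibration analysis

The best guarantee that a Fisher divergence of $t$ can give is
$$\omega(t)=\sup\big\{\mathrm{Err}(\mathcal P_g,\mathcal P_{g^*}):\ \|g\|_{C^\alpha}\le L,\ J(g)\le t\big\}.$$
The fields $g$ need not be gradients.

**Theorem 1.** *Assume (A1)–(A3) and let $a=2\beta-2$. For every $\gamma>0$ and all sufficiently small $t$,*
$$t^{\kappa^++\gamma}\le\omega(t)\le t^{\kappa^--\gamma}.$$
*Consequently, $\omega(t)=t^{\kappa^++o(1)}$ if no trajectory joins two focusing points. Without that condition,*
$$\omega(t)=t^{\frac{\beta-1}{2\beta-1}+o(1)}\iff(\beta-1)S(c)\le(2\beta-1)U(c)\ \text{ for all }c\in\mathcal C .$$

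The proof occupies Sections B to D. The upper bound applies to any estimator with bounded Hölder norm, however it was trained. For comparison, the worst displacement of a mode over the same fields has order $t^{\alpha/(2\alpha+D)}$ (Section D.1). By Proposition 1, the clusters are always determined polynomially more accurately than their modes.

The next result concerns discrete iterations and the models of Sasaki et al. (2022). A Grassmann point is represented by its orthogonal projector.

**Proposition 2.** *Under the assumptions of Theorem 1:*

1. *The upper bound also holds when the flow of $g$ is replaced by the iteration $x\mapsto\mathcal R_x(\eta g(x))$, for a fixed smooth retraction $\mathcal R$ and a constant step $0<\eta\le t^{\kappa^-}$.*
2. *Let $\mathbb M$ be a Stiefel, oblique or Grassmann manifold with the Frobenius metric. Fix $\sigma>0$ and a dense sequence $(X_i)$, such as almost every infinite sample from $P$. The lower bound still holds when $g$ is restricted to the models*
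$$\mathrm{grad}\sum_{i=1}^n w_i\exp\big(\mathrm{tr}(X^\top X_i)/\sigma^2\big),\qquad w_i\ge0,\ n\in\mathbb N .$$

Thus nonnegative coefficients, which ensure monotone ascent, do not by themselves avoid the lower bound. The adaptive steps of the fixed-point rules of Sasaki et al. (2022) are not analysed here.

## 5 Robustness in clustering

Let $\mathcal H$ be the class of densities $q$ with $\|\log q\|_{C^\beta}\le L$, and write $\mathcal P[q]=\mathcal P_{\mathrm{grad}\log q}$. We observe $n$ independent draws from $(1-\varepsilon)q+\varepsilon Q$, where $Q$ is an arbitrary distribution. The local minimax risk at $p$ is
$$R(\varepsilon,n)=\inf_{\widehat{\mathcal P}}\ \sup_{q\in\mathcal H,\ \mathrm{TV}(q,p)\le\varepsilon}\ \sup_Q\ \mathbb E\,\mathrm{Err}(\widehat{\mathcal P},\mathcal P[q]).$$

**Theorem 2.** *Assume (A1)–(A3) and let $a=\beta$. For every $\gamma>0$, all sufficiently small $\varepsilon$, and all $n\ge\varepsilon^{-2-D/\beta}$,*
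$$\varepsilon^{\kappa^++\gamma}\le R(\varepsilon,n)\le\varepsilon^{\kappa^--\gamma}.$$
*The upper bound is attained by an estimator that knows $\beta$ and $L$, but not $p$ or $\varepsilon$. In this range of $n$, we have $R(\varepsilon,n)=\varepsilon^{\kappa^++o(1)}$ if no trajectory joins two focusing points. Without that condition,*
$$R(\varepsilon,n)=\varepsilon^{\frac{\beta-1}{\beta+1}+o(1)}\iff(\beta-1)S(c)\le(\beta+1)U(c)\ \text{ for all }c\in\mathcal C .$$

The proof is completed in Section D.3. The lower bound covers every procedure, including those that learn their coefficients from the contaminated sample. The upper bound uses a minimum distance estimator, for which we claim no computational efficiency.

Since $U(c)-S(c)$ is the Laplacian of $f$ at $c$, the dimension-free exponent holds whenever this Laplacian is nonnegative on $\mathcal C$.

## 6 Illustration

**Two von Mises–Fisher components:** On the unit sphere in $\mathbb R^{D+1}$, take an equal mixture with concentration $K$ and mean directions $\cos\vartheta\,e_1\pm\sin\vartheta\,e_0$, where $0<\vartheta<\pi/2$. Up to a constant,
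$$f=A_1x_1+\log\cosh(A_0x_0),\qquad A_1=K\cos\vartheta,\quad A_0=K\sin\vartheta .$$
Suppose $\nu:=A_0^2/A_1-1>0$. The critical points other than $\pm e_1$ lie in the $(e_0,e_1)$-plane, have $x_1>0$, and solve
$$A_1(1-x_0^2)^{-1/2}=A_0\tanh(A_0x_0)/x_0 .$$
By monotonicity there are exactly two, and both are nondegenerate modes. The point $-e_1$ is a minimum. The only saddle is $e_1$, with $U=\nu A_1$ and all $\lambda_j=A_1$. Hence $f$ is Morse–Smale, and the exact exponent is
$$\min\Big\{\frac{\alpha}{a+1},\ \frac{\alpha+\nu}{a+D}\Big\}.$$
In particular, the bound in Proposition 1(3) is attained for every $D$ and $\varrho$.

For example, take $\beta=3$, $D=24$, $\vartheta=\pi/3$ and $K\ge25/3$. Contamination then causes a clustering error of $\varepsilon^{1/2+o(1)}$, although it can displace a mode by order $\varepsilon^{2/27}$.

**An anisotropic saddle:** On the unit sphere in $\mathbb R^4$, take the Bingham density with $f=\frac12x_0^2-\frac12x_2^2-4x_3^2+\text{const}$. Its stable and unstable manifolds are open halves of transverse coordinate subspheres. At $\pm e_1$ we have $U=1$ and $\lambda=(8,1)$. At $\pm e_2$ we have $U=3$ and $S=7$.

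For the Fisher divergence with $\beta=3$, only $\pm e_1$ are focusing, and they are not joined. The candidates in (2) at these points are $2/5$, $17/49$ and $3/7$. Hence $\omega(t)=t^{17/49+o(1)}$. The exponent depends on the individual eigenvalues as well as their sums.

## 7 Conclusion

For Morse–Smale densities on compact manifolds and Hölder-bounded competitors, the effects of Fisher error and contamination on clustering are controlled by the Hessians on the cluster boundary. We characterized the dimension-free regime, and found the exact exponent when no two focusing points are joined. Chains of focusing points remain open, as do noncompact spaces such as the positive definite matrices.

# Supplementary Material

We use the following standard facts about Morse–Smale gradients (Palis and de Melo, 1982; Banyaga and Hurtubise, 2004).

- The relation $\prec$ is a strict partial order, along which the number of positive Hessian eigenvalues strictly decreases.
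- The closure of $W^s(c')$ is $\bigcup_{c\preceq c'}W^s(c)$. Hence $c\in\Gamma$ exactly when $c$ precedes two distinct modes, and $c\prec c'\in\Gamma$ implies $c\in\Gamma$.
- Every sequence of trajectory segments has a subsequence that converges to a broken trajectory.
- If $c$ has one positive eigenvalue, then $W^s(c)$ is an embedded hypersurface. Locally, its two sides lie in the basins reached by the two branches of $W^u(c)$.

We also use the inclination lemma, the graph transform at a hyperbolic point, and one fact from real geometry (Yomdin and Comte, 2004, Chapter 5):

**(SA)** Let $R\ge1$. A semialgebraic subset of dimension at most $D-1$ of a ball of radius $\rho$ in $\mathbb R^D$ can be covered by $CR^{D-1}$ balls of radius $\rho/R$. The constant depends only on $D$ and on the number and degrees of the defining polynomials.

## A Proof of Proposition 1

(1) Taking $\tau=0$ gives $\kappa^+\le\theta$, and $\kappa^-\le\kappa^+$ by definition. The minimum in (1) is attained because every $U(c_i)$ is positive. The value $\alpha/(a+D)$ would require both $\tau=0$ and $d(\tau)=D$, which is impossible.

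(2) By transitivity, a chain contains at most one focusing point. Call it $c_{i_0}$, choosing $i_0$ arbitrarily if there is none. By (2),
$$\alpha+\tau_{i_0}U(c_{i_0})\ge\kappa^+\Big(a+1+\sum_j\min\{1,\tau_{i_0}\lambda_j(c_{i_0})\}\Big).$$
For $i\ne i_0$,
$$\tau_iU(c_i)\ge\kappa^+\tau_iS(c_i)\ge\kappa^+\sum_j\min\{1,\tau_i\lambda_j(c_i)\}.$$
Adding these inequalities gives $\kappa^-\ge\kappa^+$.

Local minima are never focusing, and two points with one positive eigenvalue are never joined. Section C.3 shows that every other critical point of $\Gamma$ precedes a point of $\Gamma$ with one positive eigenvalue. So the highest critical points of $\Gamma$ have one positive eigenvalue, which proves the claim about $b$.

(3) We have $\sum_i\tau_iU(c_i)\ge\varrho(d(\tau)-1)$. The function $(\alpha+\varrho(d-1))/(a+d)$ is monotone on $[1,D]$, so its minimum is at an endpoint. A minimizer of $U/S$ with $D-1$ equal rates $\lambda$ attains the two endpoint values at $\tau=0$ and $\tau=1/\lambda$.

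(4) The first claim follows from (1) and (3). For the second, take a small $\tau>0$ at a point with $U<\theta S$. ∎

## B The upper bound

Put $F=\varphi_1$ and $\kappa=\kappa^-$.

**Proposition 3.** *Given $C_0,\gamma>0$, there is $\iota>0$ such that the following holds for all small $t$. Let $\widehat F$ be within $\iota$ of $F$ in $C^1$. Let $H\ge0$ be $C_0$-Lipschitz, with*
$$\int H^a\,d\mathrm{vol}\le C_0t,\qquad \mathrm{dist}(\widehat Fx,Fx)\le H(x)^\alpha+C_0t^\kappa. \tag{3}$$
*Then $\widehat F$ has an attracting fixed point $\widehat m_i$ near each $m_i$. The points of $B_i\cap\mathbb M_b$ whose orbits do not converge to $\widehat m_i$ have volume at most $t^{\kappa-\gamma}$.*

A label can change only when an orbit comes close to $\Gamma$. We bound the initial volume of the orbits that do so where $H$ is large.

Differences of nearby points are taken in a fixed finite atlas and identified with tangent vectors. Sequences carry the supremum norm. The *orbit diameter* of a set of sequences is its diameter for $\sup_j\mathrm{dist}(x_j,x'_j)$.

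### B.1 Uniform transversality

This subsection adapts standard arguments from shadowing theory (Mañé, 1977; Pilyugin, 1999).

An *$\iota$-pseudo-orbit* is a sequence with $\mathrm{dist}(x_{j+1},Fx_j)\le\iota$. An *$\iota$-system* is such a sequence, indexed by $\{0,\dots,k\}$ or by all $j\ge0$, together with linear maps $A_j:T_{x_j}\mathbb M\to T_{x_{j+1}}\mathbb M$ within $\iota$ of $DF(x_j)$. Put
$$(\mathcal Av)_{j+1}=v_{j+1}-A_jv_j .$$

**Lemma 1.** *For small $\iota$, uniformly over $\iota$-systems, we have $C^{-1}\le\mathcal A\mathcal A^*\le C$ on $\ell^2$. For each bounded $w$, the equation $\mathcal Av=w$ has a solution with $\|v\|\le C\|w\|$.*

*Proof.* Transport a covector along a full orbit of $F$. If it stays bounded in forward time, it annihilates the tangent space of the stable manifold through its base point. If it stays bounded in backward time, it annihilates that of the unstable manifold. By transversality, no nonzero covector stays bounded in both directions.

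By compactness, there is $N$ such that every nonzero covector grows by a factor greater than $2$ within $N$ steps, forward or backward. This persists for $\iota$-systems, which we extend to all integer times by true orbits. Repeating the step gives growth by $2^m$ within $mN$ steps.

Let $\xi$ be finitely supported and put $z_j=\xi_j-A_j^*\xi_{j+1}$. Comparing $\xi$ with the exact transport of $\xi_j$ gives
$$2^m|\xi_j|\le\sum_{|i|\le mN}\big(|\xi_{j+i}|+C_m|z_{j+i}|\big).$$
Choose $m$ with $2^m\ge2(2mN+1)$. Then $\|\xi\|_{\ell^q}\lesssim\|z\|_{\ell^q}$ for $q=1,2$. If $\xi$ is supported on the positive indices of the system, then $z=\mathcal A^*\xi$. The case $q=2$ gives the first claim. The case $q=1$ and the Hahn–Banach theorem give the second. ∎

The kernel $K$ of $\mathcal A$ on $\ell^\infty$ has dimension at most $D$, so it admits a projection $\Pi$ of norm at most $D$. By Lemma 1, $(\Pi,\mathcal A)$ has a uniformly bounded inverse, and
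$$\|v-\Pi v\|\le C\|\mathcal Av\|. \tag{4}$$

Along an infinite pseudo-orbit, define $\mathcal G(v)_{j+1}=x_{j+1}+v_{j+1}-F(x_j+v_j)$. By the inverse function theorem, $v\mapsto(\Pi v,\mathcal G(v))$ has a local inverse $\Psi$ on a ball of fixed radius. Its derivatives of each order are uniformly bounded. In particular, $\Psi(0,0)$ gives a true orbit within $C\iota$ of the pseudo-orbit.

### B.2 Passages and the boundary

Fix a small radius $r$, and take $\iota$ small in terms of $r$. The *passage* of a pseudo-orbit $x_0,\dots,x_k$ at a critical point $c$ is the interval between its first and last visits to $B(c,r)$.

**Lemma 2.** *There are constants $C_1,A$, independent of $r$, with the following properties.*

1. *During its passage at $c$, the sequence stays in $B(c,C_1r)$. At most $C(r)$ indices lie outside all passages.*
2. *The visited critical points form a chain. This chain lies in $\mathcal C$ if $x_0\in\mathbb M_b$ and $\mathrm{dist}(x_k,\Gamma)\le r$.*
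3. *The sequences can be sorted into $C(r)(1+k)^A$ classes. Each class has common passages and orbit diameter at most $2C_1r$.*

*Proof.* Replace the sequence by a true orbit within $r/2$ of it. The norm $|g^*|$ is comparable to the distance from the critical set. Between two visits to $B(c,2r)$, the function $f$ gains $O(r^2)$, while travelling to distance $C_1r/2$ gains at least a fixed multiple of $C_1^2r^2$. Each step that starts outside all the balls $B(c,r/2)$ gains at least a fixed multiple of $r^2$. This proves (1).

If (2) failed for arbitrarily small $r$, a limiting broken trajectory would contradict the standard facts above or the regularity of $b$.

For (3), record the passage intervals and, to accuracy $r$, the boundedly many remaining points. ∎

**Lemma 3.** *For small $\delta$, there are $O(\log^A(1/\delta))$ smooth maps $Y$ into $\mathbb M$, defined on balls of fixed radius and dimension at most $D-1$, with the following properties.*

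1. *Their derivatives of each order are bounded independently of $\delta$.*
2. *Every point of $\Gamma$ is within $C\delta$ of some $Y(z)$, with $z$ in the ball of half the radius.*
3. *If $u_j=DF^j(Y(z))u_0$ is bounded for $j\ge0$, then $u_0=DY(z)\zeta$ with $|\zeta|\le C\|u\|$.*

*Proof.* Use Lemma 2 with a fixed small radius. By hyperbolicity, the midpoint of a passage of a true orbit is exponentially close, in the passage length, to the critical point. So an orbit in $\Gamma$ comes within $\delta$ of a critical point $c$ in $O(\log(1/\delta))$ steps. This $c$ is not a mode. Continue the orbit from then on by the constant sequence $c$, obtaining a $C\delta$-pseudo-orbit.

These sequences fall into $O(\log^A(1/\delta))$ classes of small orbit diameter. Choose a reference sequence in each class and form its map $\Psi$. Let $Y(z)$, for $z\in K$, be the initial point of the true orbit given by $\Psi(z,0)$. A bounded solution of $\mathcal Av=0$ eventually lies in the stable space of $DF(c)$, and the $A_j$ are invertible. Hence $\dim K\le D-1$.

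Property (1) is inherited from $\Psi$. A member $v$ of the class has $\|\mathcal G(v)\|\lesssim\delta$, so it is within $C\delta$ of $\Psi(\Pi v,0)$. This gives (2). For (3), take $\zeta=\Pi u$. ∎

### B.3 Volumes of sets of orbits

From now on $x_j=\widehat F^jx_0$. Fix a class from Lemma 2, with passage lengths $T_i$ at the points $c_i$. Put $\mathcal U=\sum_iT_iU(c_i)$, where $U$ denotes the sum of the positive Hessian eigenvalues at any critical point.

The first estimate below is a version of the volume lemma of Bowen and Ruelle (1975). The second uses the polynomial approximation method of Yomdin (1987).

**Lemma 4.** *Let $\gamma>0$, and let $r$ and $\iota$ be small enough. Suppose the orbits starting in a set $X$ belong to the class and have orbit diameter at most $\rho\le2C_1r$. Then*
$$\mathrm{vol}X\lesssim e^{\gamma k-\mathcal U}\rho^D. \tag{5}$$
*If they also satisfy $\mathrm{dist}(x_k,\Gamma)\le\delta\le\rho$, then*
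$$\mathrm{vol}X\lesssim e^{\gamma k-\mathcal U}\rho^{D-1}\delta^{1-\gamma}. \tag{6}$$

*Proof of (5).* Choose a reference orbit, take $A_j=D\widehat F(x_j)$, and describe the other orbits by their differences $v$ from it. The nonlinear part of $\widehat F$ has Lipschitz constant $O(\rho+\iota)$ on the relevant balls. By (4),
$$\|(v-v')-\Pi(v-v')\|\le C(\rho+\iota)\|v-v'\|. \tag{7}$$
So $\Pi$ embeds these orbits bi-Lipschitzly in a ball of radius $C\rho$ in $K$. As a subset of the Riemannian product $\mathbb M^{k+1}$, they have $D$-dimensional measure $O((k+1)^{D/2}\rho^D)$.

We next bound the Jacobian of $x_0\mapsto(x_0,\dots,x_k)$ along any orbit in the class. Write $\mathcal A=[-E,\ \mathcal L]$, separating the initial coordinate. The matrix $\mathcal L$ is block triangular with identity diagonal, and $\Phi=\mathcal L^{-1}E$ is the derivative of $x_0\mapsto(x_1,\dots,x_k)$. The squared Jacobian is therefore
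$$\det(I+\Phi^*\Phi)=\det(I+\Phi\Phi^*)=\det(\mathcal A\mathcal A^*).$$

We estimate this determinant by Szegő's argument. Approximate $\log$ uniformly by a polynomial $Q$ on the spectral interval from Lemma 1. Each diagonal block of $Q(\mathcal A\mathcal A^*)$ depends on boundedly many neighbouring $A_j$. For all but boundedly many indices, these lie in one passage and are within $O(r+\iota)$ of $DF(c)$.

If the Hessian at $c$ has eigenvalues $\mu_l$, the trace of such a block is close to $\sum_l\frac1{2\pi}\int_0^{2\pi}Q(|e^{\mathrm is}-e^{\mu_l}|^2)\,ds$. With $\log$ in place of $Q$, this sum equals $2U(c)$ by Jensen's formula. Choosing $Q$, then $r$, then $\iota$, we obtain
$$\log\det(\mathcal A\mathcal A^*)\ge2\mathcal U-\gamma k-C.$$
The area formula now gives (5).

*Proof of (6).* By (5), we may assume that $\delta$ is small. Fix an integer $m\ge2$ with $D/m<\gamma/3$. Divide the domains in Lemma 3 into cubes of side $\delta^{1/m}$. On each cube, replace $Y$ by its Taylor polynomial $\widetilde Y$ of degree $m-1$, at an error $O(\delta)$. There are $O(\delta^{-\gamma/2})$ such pieces, and each endpoint $x_k$ is within $C\delta$ of one of them. Fix one piece and keep the orbits assigned to it.

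Let $R$ be large, and take $r,\iota$ small in terms of $R$. We claim that a set of these orbits with orbit diameter $\rho'\in[CR\delta,\rho]$ can be covered by $C_mR^{D-1}$ sets of orbit diameter $C_m\rho'/R$. Here $C_m$ does not depend on $R$.

Choose a reference orbit $(x_j)$ in the set, with kernel $K$, and consider the polynomial map
$$\Theta(u,z)=x_k+u_k-\widetilde Y(z),\qquad u\in K .$$
By (7), each orbit $v$ in the set satisfies $\|v-\Pi v\|\le\rho'/R$. Hence $|\Theta(\Pi v,z)|\le2\rho'/R$ for some $z$ in the cube.

At this point, $D\Theta$ has a uniformly bounded right inverse. To see this, continue the reference orbit after time $k$ by the true orbit of $Y(z)$, and apply Lemma 1 with a forcing term at the junction. Any unit vector is then the difference between the final value of a bounded solution along the past and the initial value of a bounded solution along the future. The first is $u_k$ with $u\in K$. The second is $DY(z)\zeta$ by Lemma 3(3). Finally, $D\widetilde Y(z)$ is close to $DY(z)$.

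The second derivatives of $\Theta$ are bounded. Hence $\Theta$ has a regular zero within $C\rho'/R$ of $(\Pi v,z)$. The regular zeros form a semialgebraic manifold of dimension $\dim z\le D-1$. Their projection to $K$ is semialgebraic, has dimension at most $D-1$, and has complexity bounded in terms of $m$ and $D$. Thus (SA) proves the claim.

Iterate the claim from scale $\rho$ down to a constant multiple of $\delta$. For large $R$, this uses $O((\rho/\delta)^{D-1+\gamma/2})$ sets. Apply (5) to each set and sum over the pieces. ∎

### B.4 Orbits that end in a small ball

The next count uses coverings of ellipsoids, as in Douady and Oesterlé (1980).

**Lemma 5.** *Let $\gamma>0$, let $r$ and $\iota$ be small enough, and let $0<h<1$. The orbits of a class that end in a given ball of radius $h$ can be covered by*
$$O\Big(e^{\gamma k}\prod_i\prod_j\min\{e^{\lambda_j(c_i)T_i},h^{-1}\}\Big)$$
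*sets of orbit diameter $O(h)$.*

*Proof.* Work backward in time, subdividing the orbits so that their current positions have diameter at most $h$. The steps outside passages cost a bounded factor in total.

Consider a passage of length $T$ at $c$. Split the Hessian eigencoordinates into three blocks:

- *unstable* coordinates, with positive eigenvalue;
- *strong* coordinates, with $e^{\lambda_jT}>1/h$;
- *weak* coordinates, which are the rest.

Use the maximum of the three Euclidean block norms. The difference of two orbits satisfies
$$\Delta_{j+1}=\big(DF(c)+O(r+\iota)\big)\Delta_j .$$
If the unstable block is largest at some time, it stays largest and grows in forward time. If the strong block is largest, it stays largest and grows in backward time. Both statements follow from the fixed gaps between distinct eigenvalues.

The exit positions have diameter at most $h$. Subdivide so that the strong coordinates at entry also have diameter at most $h$. This costs $O(1/h)$ for each strong coordinate. Within each resulting set, the two statements above give
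$$|\Delta_j|\le\max\{h,|\Delta_j^{\mathrm{weak}}|\}$$
throughout the passage. Only the weak coordinates remain to be subdivided.

Proceed backward in blocks of $N$ steps, with $r,\iota$ small in terms of $N$. Start from a set of diameter $h$. After one block, its weak coordinates lie within $h$ of an ellipsoid with semiaxes $he^{\lambda_jN}$. They are covered by $C\prod_{\mathrm{weak}}e^{\lambda_jN}$ sets of diameter $h$, with $C$ independent of $N$. Choose $N$ with $C^{1/N}\le e^\gamma$, and multiply the counts. ∎

### B.5 Proof of Proposition 3

The map $\widehat F$ contracts each ball $B(m_i,r)\subset B_i$ into itself, which gives $\widehat m_i$.

Let $U_0$ be the least value of $U$ at a critical point that is not a mode. Assume $\gamma<U_0/4$ and put $k_0=\lceil 2U_0^{-1}\log(1/t)\rceil$. An orbit that has entered no ball $B(m_i,r)$ by time $k_0$ has $\mathcal U\ge U_0(k_0-C)$. By Lemma 2 and (5), such orbits have initial volume $O(t)$.

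Since $\widehat F$ is a local diffeomorphism, almost every orbit stays in $\bigcup_iB_i$. Each remaining misclassified orbit thus has an index $k<k_0$ at which $Fx_k$ and $\widehat Fx_k$ lie in different basins. The closures of the basins cover $\mathbb M$, so a shortest geodesic between these points meets $\Gamma$. By (3) and the invariance of $\Gamma$,
$$\mathrm{dist}(x_k,\Gamma)\lesssim H(x_k)^\alpha+t^\kappa. \tag{8}$$
The bound (3) and the Lipschitz property give $\sup H\lesssim t^{1/(a+D)}$. So Lemma 2(2) applies, and the passages up to time $k$ form a chain in $\mathcal C$, possibly empty.

Fix $k$ and a class. There are polylogarithmically many choices. In what follows, the constant in $t^{-C\gamma}$ is independent of $\gamma$.

By (6) and (8), the orbits with $H(x_k)^\alpha\le t^\kappa$ have initial volume $O(t^{\kappa-C\gamma})$. Sort the others by the dyadic scale $h\le H(x_k)<2h$. There are $O(\log(1/t))$ scales. Since $H$ is Lipschitz, (3) shows that $\{H\ge h\}$ is covered by $O(th^{-a-D})$ balls of radius $h$. If this set is nonempty, then $th^{-a-D}\gtrsim1$.

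Put
$$\tau_i=\frac{T_i}{\log(1/h)},\qquad u=\sum_i\tau_iU(c_i),\qquad d'=1+\sum_{i,j}\min\{1,\tau_i\lambda_j(c_i)\}.$$
Apply (6) with $\delta\asymp h^\alpha$ in two ways. On the whole class, it bounds the initial volume by $O(t^{-C\gamma}h^{\alpha+u})$. On each set from Lemma 5, summed over the covering balls, it bounds the volume by a multiple of
$$t^{-C\gamma}\cdot th^{-a-D}\cdot h^{1-d'}\cdot h^{u+D-1+\alpha}=t^{-C\gamma}h^{\alpha+u}\cdot th^{-a-d'} .$$

Because $th^{-a-D}\gtrsim1$, we may replace $d'$ by $d(\tau)=\min\{D,d'\}$ in the minimum of these two bounds. As $0<\kappa<1$, the volume is at most a multiple of
$$t^{-C\gamma}h^{\alpha+u}\min\{1,th^{-a-d(\tau)}\}\le t^{\kappa-C\gamma}h^{\alpha+u-\kappa(a+d(\tau))}\le t^{\kappa-C\gamma}.$$
The last inequality is the definition of $\kappa^-$. For the empty chain it follows from $\kappa\le\theta$. Sum over $k$, the classes and the scales, and rename $\gamma$. ∎

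## C The lower bound

**Proposition 4.** *Fix $c\in\mathcal C$ and $\tau,\gamma,L_0>0$. For all small $h$, there is a smooth function $\psi$ with $\|\psi\|_{C^\beta}\le L_0$, $|\psi|\lesssim h^\beta$ and $|\mathrm{grad}\psi|\lesssim h^\alpha$, such that*
$$\mathrm{vol}(\mathrm{supp}\,\psi)\lesssim h^{d(\tau)-\gamma},\qquad \mathrm{Err}(\mathcal P_{\mathrm{grad}(f+\psi)},\mathcal P_{g^*})\gtrsim h^{\alpha+\tau U(c)+\gamma}.$$

It suffices to prove this with a fixed multiple of $\gamma$ in place of $\gamma$.

Choose smooth coordinates $(y,v)$ at $c$ that diagonalize the linearized flow and in which the local stable and unstable manifolds are $\{v=0\}$ and $\{y=0\}$. Let $\mathcal O=\{|y|,|v|\le r\}\subset\mathbb M_b$ be a small box. In $\mathcal O$, the norm $|y|$ decreases and $|v|$ increases along the flow. Let $T$ be the multiple of a large integer $N$ nearest to $\tau\log(1/h)$.

### C.1 A perturbation that pushes one way

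Suppose that $V$ is open and $w$ is a smooth function on $V$ with nonvanishing gradient. Suppose that $V\cap\{\pm w>0\}\subset B_\pm$ for two distinct basins. Let $Z\subset\{|w|\le h\}$ lie in a fixed compact subset of $V$.

By mollification, choose $0\le\chi\le1$ equal to $1$ within distance $h$ of $Z$, supported within distance $Ch$ of $Z$, and with $j$-th derivatives $O(h^{-j})$. Put
$$\psi=\varsigma h^\alpha w\chi .$$
Its $j$-th derivatives are $O(\varsigma h^{\beta-j})$, so the norm bounds hold for a small constant $\varsigma>0$. Along the perturbed flow in $V$,
$$\dot w=\langle\mathrm{grad}\,w,g^*\rangle+\varsigma h^\alpha\chi|\mathrm{grad}\,w|^2+O(h^{\alpha-1}|w|). \tag{9}$$
The first term is $O(|w|)$, since $\{w=0\}$ is part of the invariant set $\Gamma$.

By (9), trajectories cannot leave $\{w\ge0\}$ within $V$. Outside the support of $\psi$ the flow is unchanged. Hence $\overline{B_+}$ is forward invariant.

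Suppose that all trajectories from a set $X\subset B_-\cap\mathbb M_b$ reach $\{w=0\}$. None of them can converge to the mode of $B_-$, whereas a fixed neighbourhood of that mode still does. Any matching of labels therefore fails on $X$ or on that neighbourhood. This gives $\mathrm{Err}\gtrsim\mathrm{vol}X$. It remains to choose $Z$ and $X$.

### C.2 Compression near $c$

**Lemma 6.** *Let $N$ be large and $r$ small. Consider a set of true orbits $x_0,\dots,x_T$ in $\mathcal O$, any two of which satisfy $|\Delta v_T|\le(h+|\Delta y_T|)/2$. Their endpoints can be covered by*
$$O\Big(h^{-\gamma}\prod_jh^{\min\{1,\tau\lambda_j\}-1}\Big)$$
*balls of radius $h$.*

*Proof.* If $|\Delta v_j|\ge|\Delta y_j|$ at some time, this persists and $|\Delta v|$ grows. The hypothesis then gives $|\Delta v_j|\le|\Delta v_T|\le h$. Hence $|\Delta v_j|\le\max\{h,|\Delta y_j|\}$ at all times.

Subdivide forward in time, keeping the $y$-coordinates at diameter $\rho_j=h^{j/T}$. Take $r$ small in terms of $N$ and $\tau$. After $N$ steps, the $y$-coordinates of one set lie within $\rho_{j+N}$ of an ellipsoid with semiaxes $\rho_je^{-\lambda_lN}$. They are covered by
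$$C\prod_l\max\{1,e^{-\lambda_lN}h^{-N/T}\}$$
sets of diameter $\rho_{j+N}$, with $C$ independent of $N$. Multiply over the $T/N$ blocks, taking $N$ so large that $C^{T/N}\lesssim h^{-\gamma}$. ∎

### C.3 Proof of Proposition 4

Let $n_+$ be the number of positive eigenvalues at $c$. Below, $\varsigma'>0$ is a constant much smaller than $\varsigma$.

**Case $n_+=1$.** Let $V$ be the interior of $\mathcal O$ and let $w=v$. Since $c\in\Gamma$, the two sides lie in distinct basins. Put
$$Z=\varphi_T(\{|y|\le r/2,\ v=0\}),\qquad X=\{|y|\le r/2,\ -\varsigma'h^\alpha e^{-(U(c)+\gamma)T}<v<0\}.$$
Lemma 6 gives the required volume of the support, and $\mathrm{vol}X\gtrsim h^{\alpha+\tau(U(c)+\gamma)}$.

Follow the perturbed trajectory from $(y,v)\in X$ while $w<0$ and $s\le T+1$. By (9), $\dot w\ge(U(c)+\gamma)w$, so $|w|\lesssim\varsigma'h^\alpha$. The $y$-equation is contracting and has forcing $O(h^\alpha)$. The trajectory therefore stays within $O(h^\alpha)=o(h)$ of $\varphi_s(y,0)$.

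For $s\in[T,T+1]$, the latter point lies in $Z$, so $\chi=1$ on the trajectory. By (9), it reaches $w=0$ if $\varsigma'$ is small.

**Case $n_+\ge2$.** We first find a smooth piece of $\Gamma$ that meets $W^u(c)$. The stable manifolds of codimension at least two form a closed set. By transversality they have codimension at least two in $W^u(c)$, so removing them leaves $W^u(c)$ connected. What remains meets two basins. It therefore contains a point $z$ of a stable hypersurface $W^s(c')$ whose sides lie in distinct basins, since otherwise the label would extend to a locally constant function. In particular, $c\prec c'\in\Gamma$.

Let $w$ be a local defining function of this hypersurface. Move $z$ backward along its orbit into the interior of $\mathcal O$. By the inclination lemma, we can arrange that $|\partial_yw(z)|\le|\partial_vw(z)|/8$. Let $v'$ denote the $n_+-1$ coordinates of $v$ orthogonal to $\partial_vw(z)$. On a small ball $V\subset\mathcal O$ around $z$, any two points satisfy
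$$|\Delta v|\le C(|\Delta w|+|\Delta v'|)+|\Delta y|/2. \tag{10}$$

Choose a small time $s_0$ and then a small ball $V_0$ around $z$ with two properties. The set $\varphi_{[0,2s_0]}(V_0)$ is relatively compact in $V$. On $\varphi_{[s_0,2s_0]}(V_0)$, the function $f$ exceeds $\sup_{V_0}f$ by a fixed amount. Put
$$Z_0=\{x\in V_0:\ -\varsigma'h^\alpha<w(x)<0,\ \varphi_{[-T,0]}(x)\subset\mathcal O\},$$
$$Z=\varphi_{[s_0,2s_0]}(Z_0),\qquad X=\varphi_{-T}(Z_0).$$

*The support.* Every point of $Z$ has $|w|\lesssim h^\alpha$ and is the endpoint of an orbit of length $T$ in $\mathcal O$. Split $Z$ into $O(h^{1-n_+})$ parts by fixing $v'$ up to a small multiple of $h$. By (10), Lemma 6 applies to each part. There are $D-n_+$ contracting directions, so
$$\mathrm{vol}(\mathrm{supp}\,\psi)\lesssim h^{D}\,h^{1-n_+}\,h^{-\gamma}\prod_jh^{\min\{1,\tau\lambda_j\}-1}=h^{d(\tau)-\gamma}.$$

*The volume of $X$.* Apply the graph transform to each disc $\{y_0\}\times\{|v|\le r\}$. The part that stays in $\mathcal O$ for time $T$ is mapped onto a graph over $\{|v|\le r\}$. This graph has small slope and is exponentially close to $\{y=0\}$. The map expands $n_+$-dimensional volume by at most $Ce^{(U(c)+\gamma)T}$. The graph meets $Z_0$ in $n_+$-dimensional volume at least a multiple of $h^\alpha$. Fubini's theorem gives
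$$\mathrm{vol}X\gtrsim h^{\alpha+\tau(U(c)+\gamma)} .$$

*The crossing.* We have $X\subset B_-\cap\mathbb M_b$. Since $f$ increases along the flow, trajectories from $X$ do not meet the support of $\psi$ before time $T$. During the next $2s_0$ units of time they stay within $O(h^\alpha)$ of the unperturbed trajectories. Thus $\chi=1$ on them during $[T+s_0,T+2s_0]$. By (9), they reach $w=0$ if $\varsigma'$ is small. ∎

## D Proofs of the main results

### D.1 From an integral bound to a Lipschitz majorant

**Lemma 7.** *Let $g=g^*+e$ with $\|e\|_{C^\alpha}\lesssim1$. Suppose that one of the following holds:*

- *$a=2\alpha$ and $\int|e|^2\lesssim t$;*
- *$a=\beta$, $e=\mathrm{grad}\psi$, $\|\psi\|_{C^\beta}\lesssim1$ and $\int|\psi|\lesssim t$.*

*Then the time-one map $\widehat F$ of $g$ satisfies the hypotheses of Proposition 3 for small $t$.*

*Proof.* Bounded sets in $C^\alpha$ are precompact in $C^1$, because $\alpha>1$. So $e\to0$ and $\widehat F\to F$ in $C^1$, uniformly as $t\to0$.

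Taylor expansion and the equivalence of norms on polynomials give, in the two cases,
$$|e(y)|\lesssim\rho^{-D/2}\|e\|_{L^2(B(y,\rho))}+\rho^\alpha,\qquad |e(y)|\lesssim\rho^{-D-1}\|\psi\|_{L^1(B(y,\rho))}+\rho^\alpha .$$
Let $\rho(y)$ be a small fixed multiple of $|e(y)|^{1/\alpha}$. The integral of $|e|^2$, or of $|\psi|$, over $B(y,\rho(y))$ is then at least a multiple of $\rho(y)^{a+D}$.

Define $H_0(x)=\sup_y(\rho(y)-\mathrm{dist}(x,y))_+$. This function is $1$-Lipschitz, and $|e|\lesssim H_0^\alpha$. The Vitali lemma gives disjoint balls $B(y_l,\rho_l)$ from this family such that every ball of the family lies in some $B(y_l,5\rho_l)$ and has radius at most $2\rho_l$. Hence
$$\int H_0^a\lesssim\sum_l\rho_l^{a+D}\lesssim t .$$

Let $\widehat\varphi_s$ be the flow of $g$, and put
$$H(x)=C\Big(\int_0^1H_0(\widehat\varphi_sx)^\alpha\,ds\Big)^{1/\alpha}.$$
It is Lipschitz by Minkowski's inequality. Since $a\ge\alpha$ and the Jacobians are bounded below, Jensen's inequality gives $\int H^a\lesssim t$. Differentiating $\varphi_{1-s}\widehat\varphi_sx$ in $s$ gives $\mathrm{dist}(\widehat Fx,Fx)\lesssim\int_0^1|e(\widehat\varphi_sx)|\,ds$. This proves (3). ∎

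The same proof gives $\|e\|_\infty\lesssim t^{\alpha/(a+D)}$, which bounds the displacement of a nondegenerate mode. This order is attained. In coordinates centred at the mode, add $\varsigma h^\alpha x_1\chi(x/h)$ to $f$, where $\chi$ is a fixed cutoff and $h^{a+D}\asymp t$.

### D.2 Proofs of Theorem 1 and Proposition 2

The density $p$ is bounded above and below. So Lemma 7 and Proposition 3 give the upper bound in Theorem 1.

For the lower bound, take $g=\mathrm{grad}(f+\psi)$ from Proposition 4, with $L_0$ small enough that $\|g\|_{C^\alpha}<L$. Then $J(g)\lesssim h^{a+d(\tau)-\gamma}$. Choose $h$ so that this bound equals $t/2$. The clustering error is at least a multiple of
$$t^{(\alpha+\tau U(c)+\gamma)/(a+d(\tau)-\gamma)} .$$
Take $c$ and $\tau>0$ nearly optimal in (2), and take $\gamma$ small. The remaining assertions of Theorem 1 follow from Proposition 1.

For Proposition 2(1), let $\widehat F$ consist of $\lceil1/\eta\rceil$ steps of the iteration. The standard error estimate for Euler's method gives $\mathrm{dist}(\widehat Fx,\widehat\varphi_1x)\lesssim\eta$. Equicontinuity of $Dg$ gives convergence in $C^1$ as $\eta\to0$. Thus Proposition 3 applies. Its fixed points $\widehat m_i$ are the zeros of $g$ near the modes, so convergence of the $\widehat F$-orbit implies convergence of the full iteration.

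For Proposition 2(2), write $\mathcal K(X,Y)=\exp(\mathrm{tr}(X^\top Y)/\sigma^2)$. Suppose a distribution on $\mathbb M$ annihilates every $\mathcal K(\cdot,Y)$. Apply it in both variables and expand the exponential. The result is a vanishing sum of squares, so the distribution annihilates all polynomials and is zero. Hence the functions $\int\mathcal K(\cdot,Y)u(Y)\,d\mathrm{vol}(Y)$, with $u$ continuous, are dense in every $C^m(\mathbb M)$, $m\in\mathbb N$.

By homogeneity, adding a constant to $u$ changes such a function only by a constant. We may therefore take $u\ge0$. Riemann sums with nodes among the $X_i$ then give models that converge to $g$ in $C^\alpha$.

Almost every trajectory of $g$ converges to a nondegenerate mode, and each such trajectory keeps its label under sufficiently small $C^1$ perturbations. By dominated convergence, the clustering errors of the models converge to that of $g$. The constraints $J\le t$ and $\|\cdot\|_{C^\alpha}\le L$ eventually hold. ∎

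### D.3 Proof of Theorem 2

For the lower bound, take $q\propto pe^\psi$, with $\psi$ from Proposition 4 and $L_0$ small. Then $q\in\mathcal H$ and
$$\mathrm{TV}(p,q)\lesssim\int|\psi|\lesssim h^{\beta+d(\tau)-\gamma}.$$
Choose $h$ so that this bound equals $\varepsilon$. The measure $(1-\varepsilon)\max\{p,q\}$ has mass at most one. Any probability measure that dominates it is an $\varepsilon$-contamination of both $p$ and $q$. By the triangle inequality, every estimator has risk at least $\frac12\mathrm{Err}(\mathcal P[p],\mathcal P[q])$ at one of the two. Optimize as in Section D.2.

For the upper bound, we use the estimator of Yatracos (1985). Put $\delta_n=n^{-\beta/(2\beta+D)}\le\varepsilon$. By the standard entropy bound for Hölder balls, $\mathcal H$ has a $\delta_n$-net $\{q_l\}\subset\mathcal H$ in total variation whose cardinality has logarithm $O(\delta_n^{-D/\beta})$. Let $\widehat q$ be the member that minimizes the largest discrepancy from the empirical measure over the sets $\{q_l>q_{l'}\}$.

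Apply Hoeffding's inequality and a union bound. Except with probability $2\exp(-\varepsilon^{-D/\beta})$, the empirical masses of all these sets are within $\varepsilon+C\delta_n$ of their masses under $q$. Comparing $\widehat q$ with the net point nearest to $q$ then gives $\mathrm{TV}(\widehat q,q)\lesssim\varepsilon$.

Both $q$ and $\widehat q$ are now within $C\varepsilon$ of $p$. Densities in $\mathcal H$ are uniformly bounded below, so Lemma 7 applies with $t=\varepsilon$ to $\log q-\log p$ and to $\log\widehat q-\log p$. Proposition 3 and the triangle inequality give
$$\mathrm{Err}(\mathcal P[\widehat q],\mathcal P[q])\lesssim\varepsilon^{\kappa^--\gamma}.$$
The exceptional probability is smaller than every power of $\varepsilon$. Renaming $\gamma$ gives the upper bound, and Proposition 1 gives the remaining assertions. ∎
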